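# Making Pairwise Binary Constraint Models Repulsive: Randomized Approximation of #2-SAT in Time $O(1.051^n)$

Claude

*Autonomous unpublished manuscript*

## Abstract

The partition function of a pairwise binary graphical model with $\{0,1\}$-valued potentials counts the solutions of a 2-CNF formula. We give a randomized algorithm that approximates it to relative error $\varepsilon$ in time $O(1.051^n\varepsilon^{-2}\log(2/\varepsilon))$ and polynomial space, for every such model on $n$ variables. The best previous bases were $1.2373$ for this problem and $1.1869$ for the special case of counting independent sets. We first replace the model by a purely repulsive one with the same partition function. We then explore a random subtree of its feasible configurations. The second step needs only a membership test, and it applies to every family of subsets of an $n$-element set that is closed under taking subsets. For that problem we determine the optimal base of the randomized query complexity exactly. It is an explicit constant, approximately $1.087$.

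## 1 Introduction

Computing the partition function is a basic task in inference, and frustrated cycles are a main source of its difficulty in pairwise binary models. Ruozzi and Jebara [1] remove the frustration by passing to an attractive 2-cover, whose partition function is at least the square of the original one. Attractive models have since become much more tractable. For example, Liu and Yin [2] approximate the number of independent sets of a bipartite graph in time $\exp(\widetilde O(n^{1/3}))$. However, the bound supplied by the cover can be exponentially loose. This leaves open the cost of an accurate answer for the frustrated model itself.

We study this question for *constraint models*, in which every potential takes values in $\{0,1\}$. Computing their partition function is the problem #2-SAT. It includes counting independent sets, the running example of [1], and even approximation is NP-hard. Progress on its exponential complexity has been slow. The table lists the base $b$ of each running time $O^*(b^n)$.

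| Algorithm | Guarantee | #2-SAT | Independent sets |
|---|---|---|---|
| Wahlström [3] | exact | 1.2377 | 1.2377 |
| Gaspers and Lee [4], polynomial space | exact | – | 1.2356 |
| Goldberg, Lapinskas and Richerby [5] | approximate | – | 1.2041 |
| Clinch, Gaspers, Mackenzie and Wang [6] | approximate, randomized | 1.2373 | 1.1869 |
| **This work** | approximate, randomized | **1.051** | **1.051** |

Our main result is the last row (Theorem 5.2). At fixed accuracy, the new running time is below the fourth root of the previous bound for #2-SAT, and below the cube root of the previous bound for independent sets.

The starting point is that the attractive 2-cover of a constraint model is its implication graph. Reachability in this cover defines a model in which every edge is *repulsive*. The new model has no additional variables and exactly the original partition function. Its feasible configurations are closed under taking subsets.

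We then count such *hereditary* families by growing a population of feasible sets, one element at a time. The danger is that the sets which dominate the count may descend from a tiny minority of an earlier generation. An entropy form of the Kruskal–Katona theorem shows that this minority cannot be too small. For pairwise constraints, the Moon–Moser inequality also shows that the rest of the generation cannot be too large.

Without the pairwise assumption, the same algorithm counts any hereditary family with any base above an explicit constant $2^\alpha\approx1.087$. We prove that no algorithm using membership queries achieves a base below $2^\alpha$ (Theorem 5.3). The standard balance between enumeration and sampling [6, 7] gives base $\sqrt2$ here. Our upper bound extends to weighted models whose weight never increases when a variable is turned on (Corollary 5.4). We make no claim for arbitrary real potentials, and we do not claim that $1.051$ is optimal.

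Several ingredients are known. The estimator descends from Knuth's tree-size estimator [8] and the "go with the winners" method of Aldous and Vazirani [9]. Discarding atypical samples in the analysis is in the spirit of Chatterjee and Diaconis [10]. The two inequalities are due to Chao and Yu [11] and to Moon and Moser [12]. The bijection behind the repulsive model is classical in the theory of median graphs and lopsided sets [13, 14]. Our contribution is the worst-case analysis of the population size, the resulting running times, and the matching query lower bound.

## 2 Prerequisites

This section fixes notation and states the two inequalities that drive the analysis.

### 2.1 Pairwise Binary Constraint Models

A pairwise binary model on a graph $G=([n],E)$ has partition function
$$Z(G;\phi,\psi)=\sum_{x\in\{0,1\}^n}\prod_{i}\phi_i(x_i)\prod_{ij\in E}\psi_{ij}(x_i,x_j).$$
In a constraint model, each zero of a potential is a clause with at most two literals. The assignments of weight one are the *solutions*. *Switching* the variable $i$ means replacing $x_i$ by $1-x_i$, which leaves $Z$ unchanged.

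For $0<\varepsilon<1$, an *$\varepsilon$-approximation* of $Z$ is a random number $\widehat Z$ such that $|\widehat Z-Z|\le\varepsilon Z$ with probability at least $3/4$. Polynomial space means polynomial in $n$ and $1/\varepsilon$.

### 2.2 Hereditary Families

**Definition 2.1.** *A nonempty family $\mathcal F\subseteq2^{[n]}$ is **hereditary** if it is closed under taking subsets. It is **pairwise** if, in addition, every minimal non-member has at most two elements.*

The independent sets of a graph form a pairwise family. Our algorithms access $\mathcal F$ through membership queries, each charged unit time.

Write $Z=|\mathcal F|$, and let $f_k$ be the number of members of size $k$. A *word* is an ordering of a member, so there are $a_k=k!\,f_k$ words of length $k$. When $f_k>0$, put
$$e_k=a_{k+1}/a_k .$$
This is the average number of ways to extend a member of size $k$ by one element.

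For real $y$, let $(y)_k=y(y-1)\cdots(y-k+1)$ and $\binom yk=(y)_k/k!$. Shannon entropy $H$ is measured in nats, and the binary entropy function $h$ in bits.

### 2.3 Two Inequalities

The first inequality gives lower bounds on the early levels of a family.

**Theorem 2.2** (Chao and Yu [11]). *Let $(X_1,\dots,X_k)$ be a uniform ordering of a random $k$-set with any distribution. Let $y\ge k$ and $D\ge0$. If $H(X_1,\dots,X_k)\ge\ln (y)_k-D$, then*
$$H(X_1,\dots,X_j)\ge\ln(y)_j-D\qquad\text{for all }j\le k.$$

The second will give upper bounds on the same levels.

**Theorem 2.3** (Moon and Moser [12]). *If $\mathcal F$ is pairwise, $i\ge1$ and $f_{i+1}>0$, then $(i+1)e_i\le n+ie_{i+1}$. In particular, for every real $t$,*
$$e_i>n-ti\quad\Longrightarrow\quad e_{i+1}>n-t(i+1).$$

Appendix A includes short proofs of both statements in these forms.

## 3 Making Constraint Models Repulsive

Call a constraint model *reduced* if it has a solution, no variable is constant over the solutions, and no two variables are always equal or always opposite. These conditions can be tested with a 2-SAT algorithm [15]. By substituting for the offending variables, we can in polynomial time either find that $Z=0$ or obtain a reduced model with the same $Z$ and at most $n$ variables.

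### 3.1 The Conflict Graph

**Definition 3.1.** *The **conflict graph** $\Gamma$ of a reduced model joins distinct variables $i$ and $j$ if one of the four values of $(x_i,x_j)$ occurs in no solution.*

This graph is computable with $O(n^2)$ satisfiability tests, and switching does not change it.

It can also be read from the attractive 2-cover $G^2$ of [1]. Give each clause its own edge, switch the second copy of every variable, and name the two copies of $i$ by the literals $x_i$ and $\neg x_i$. The two lifts of a clause $\ell\vee\ell'$ become the implications $\neg\ell\to\ell'$ and $\neg\ell'\to\ell$. By completeness of resolution, $i$ and $j$ are adjacent in $\Gamma$ exactly when a directed path in $G^2$ joins a copy of one to a copy of the other.

### 3.2 Preserving the Partition Function

**Theorem 3.2.** *The partition function of a reduced constraint model equals the number of independent sets of its conflict graph.*

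*Proof.* Switch variables so that the all-zero assignment is a solution, and identify assignments with sets. Write $j\preceq i$ if every solution containing $i$ contains $j$. This is a partial order because the model is reduced. Say that $i$ and $j$ *clash* if no solution contains both. Since $(x_i,x_j)=(0,0)$ occurs, two variables are adjacent in $\Gamma$ exactly when they are comparable or clash.

There are no unit clauses, and no clause has two positive literals. Each nontrivial clause therefore expresses an order relation or a clash. It follows that the solutions are exactly the $\preceq$-downsets without a clashing pair.

The maximal elements of a solution form an independent set of $\Gamma$, and they determine the solution. Conversely, let $I$ be independent, and suppose that $i'\preceq i$ and $j'\preceq j$ with $i,j\in I$. Some solution contains both $i$ and $j$. For $i\neq j$ this follows from non-adjacency, and for $i=j$ it holds because $x_i$ is not constant. That solution contains $i'$ and $j'$, so they do not clash. Hence the downset generated by $I$ is a solution, and its set of maximal elements is $I$. $\square$

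For example, $(x\vee y)\wedge(\neg x\vee z)$ has four solutions, and its conflict graph is a triangle. Theorem 3.2 also transfers the exact $O(1.2356^n)$ algorithm of [4] to unweighted #2-SAT.

## 4 Counting a Hereditary Family

Throughout, $n$ exceeds a sufficiently large constant, since smaller instances can be enumerated. In the analysis we assume that $\mathcal F$ contains a singleton. Otherwise $Z=1$, and the algorithm below returns this value exactly. Set
$$\eta=n^{-5},\qquad r=\sqrt{2n\ln(1/\eta)},\qquad \Lambda=\frac{(n+1)\,n^{2r}}{\eta}=e^{o(n)}.$$

### 4.1 The Bottleneck

Let $K$ be the largest index with $f_K\ge\eta Z$. It exists because some level has at least $Z/(n+1)$ members, and $K\ge1$ because $f_1\ge f_0$. Define the real number $y\in[K,n]$ by
$$\binom yK=f_K .$$
Applying Theorem 2.2 with $D=0$ to a uniform word of length $K$ gives
$$a_k\ge(y)_k\qquad(k\le K).\tag{1}$$

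**Definition 4.1.** *The **bottleneck** of $\mathcal F$ is*
$$R=\max_{0\le j\le K}\frac{f_j}{\binom yj}=\max_{0\le j\le K}\frac{a_j}{(y)_j}.$$

We will show that a population of size $Re^{o(n)}$ suffices. The reason is that the length-$j$ prefixes of typical long words are spread over at least about $(y)_j$ possibilities.

Fix $k\le K$. Call a word of length $j\le k$ *heavy* if it is a prefix of more than $a_k\Lambda/(y)_j$ words of length $k$.

**Lemma 4.2.** *For $1\le j\le k\le K$, at most a $2\eta$ fraction of the words of length $k$ have a heavy prefix of length $j$.*

The proof, given in Appendix B, combines Theorem 2.2 with concentration of measure.

### 4.2 The Algorithm

The words form a tree, in which the children of a word are its extensions by one element. The algorithm takes a population size $N$ and sets $\widehat a_0=1$. It then runs the following phase for $k=1,\dots,n$, with fresh randomness each time.

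1. Put $\pi_0=1$. For $1\le j\le k$, let $\pi_j$ be the largest integer power of two that is at most $\min\{1,\;N/\max_{i<j}\widehat a_i\}$.
2. Explore the tree depth first, down to depth $k$. Keep the root. Keep each depth-$j$ child of a kept word independently with probability $\pi_j/\pi_{j-1}$. Explore only kept words.
3. If more than $n^4N$ words are kept, abandon the phase and set $\widehat a_k=0$. Otherwise set $\widehat a_k=Y/\pi_k$, where $Y$ is the number of kept words of length $k$.

The output is $\widehat Z=\sum_{k=0}^n\widehat a_k/k!$.

The algorithm does not need to know $K$, $y$, or which words are heavy. It uses $N\operatorname{poly}(n,\log N)$ time. Since it stores only its counters, its estimates and the current path, it uses $\operatorname{poly}(n,\log N)$ space.

**Theorem 4.3.** *If $N\ge4nR\Lambda\eta^{-3}$, then $|\widehat Z-Z|\le4n^{-2}Z$ with probability at least $1-7/n$.*

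*Proof.* Call phase $k$ *successful* if $|\widehat a_k-a_k|\le2n^{-2}a_k$. Fix $k\le K$, and condition on any outcome in which all earlier phases were successful. Then $a_i/2\le\widehat a_i\le2a_i$ for $i<k$. We first analyze the exploration without the cutoff in step 3.

A word of length $j$ is kept with probability $\pi_j$. Since $a_j\le na_{j-1}$, we have $\pi_ja_j\le2nN$ for $1\le j\le k$. The expected number of kept words is thus at most $3n^2N$, and the cutoff is exceeded with probability at most $3n^{-2}$.

The numbers $(y)_i$ are nondecreasing for $i\le K$. The definitions of $\pi_j$ and $R$ therefore give
$$\frac1{\pi_j}-1\le\frac{2\max_{i<j}\widehat a_i}{N}\le\frac{4R\,(y)_j}{N}\qquad(1\le j\le k).\tag{2}$$

Let $\mu=\mathbb EY=\pi_ka_k$. Write $Y=Y'+Y''$, where $Y'$ counts the kept words of length $k$ that have no heavy prefix. Lemma 4.2 gives $\mathbb EY''\le2n\eta\mu$. By Markov's inequality, $Y''\le n^{-2}\mu$ except with probability $2n^{-2}$.

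Consider two words of length $k$, possibly equal, whose longest common prefix has length $j$. The covariance of the events that they are kept is $\pi_k^2(1/\pi_j-1)$, which vanishes for $j=0$. A word with no heavy prefix shares its length-$j$ prefix with at most $a_k\Lambda/(y)_j$ words. By (2),
$$\operatorname{Var}Y'\le a_k\sum_{j=1}^k\frac{a_k\Lambda}{(y)_j}\cdot\pi_k^2\cdot\frac{4R\,(y)_j}{N}\le\frac{4nR\Lambda}{N}\,\mu^2\le\eta^3\mu^2 .$$
By Chebyshev's inequality, $|Y'-\mathbb EY'|\le\eta\mu$ except with probability $\eta$. Outside the exceptional events,
$$|Y-\mu|\le(\eta+2n\eta+n^{-2})\mu\le2n^{-2}\mu .$$
Phase $k$ thus fails with conditional probability at most $6n^{-2}$. All phases up to $K$ succeed with probability at least $1-6/n$.

For $k>K$ we use only $\mathbb E\widehat a_k\le a_k$. This holds whatever happened earlier, because the cutoff can only lower an unbiased estimate. These levels contain at most $n\eta Z=n^{-4}Z$ members in total. Their contribution to $\widehat Z$ therefore exceeds $n^{-2}Z$ with probability at most $n^{-2}$. Adding the errors and the failure probabilities proves the theorem. $\square$

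### 4.3 Arbitrary Accuracy

A standard use of self-reducibility [16] gives any desired accuracy.

**Lemma 4.4.** *Consider either the class of all hereditary families or the class of pairwise families. Suppose that $R\le\operatorname{poly}(n)\,c^n$ throughout the class, where $c\geq 1$. Then, for every constant $b>c$, an $\varepsilon$-approximation of $|\mathcal F|$ can be computed for that class in time $O(b^n\varepsilon^{-2}\log(2/\varepsilon))$ and polynomial space.*

*Proof.* Take $N=\lceil b_0^n\rceil$ for a rational $b_0\in(c,b)$. For large $n$, Theorem 4.3 estimates the size of any family in the class within a factor $e^{1/n}$, with probability at least $3/4$.

A *trial* decides the elements $1,\dots,n$ in order. Let $S\in\mathcal F$ be the set chosen before step $i$. The two choices at this step leave the families
$$\{A\subseteq\{i+1,\dots,n\}:S'\cup A\in\mathcal F\},\qquad S'\in\{S,\ S\cup\{i\}\}.$$
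Each is either empty, which one query detects, or a family on $[n]$ in the same class. Estimate both sizes afresh, using zero for an empty family, and choose a branch with probability proportional to its estimate. The trial returns the product of the reciprocals of the probabilities of its choices.

Suppose first that every estimate is conditioned on being accurate. Backward induction shows that a trial has mean exactly $Z$. Each branch probability is at least $e^{-2/n}$ times the corresponding true ratio of sizes. These ratios telescope, so a trial returns at most $e^2Z$. By Chebyshev's inequality, the average of $\lceil60\varepsilon^{-2}\rceil$ trials has relative error at most $\varepsilon$ with probability at least $7/8$.

To remove the conditioning, compute each estimate as the median of $O(\log(n/\varepsilon))$ runs. All $O(n\varepsilon^{-2})$ estimates are then accurate with probability at least $7/8$, so the actual and conditioned procedures can be coupled to agree with this probability. Polynomial factors in $n$ are absorbed by $(b/b_0)^n$. $\square$

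## 5 Bounds on the Bottleneck

It remains to bound $R$. Let $m=\lfloor y\rfloor$, so that $K\le m\le n$. By the choice of $K$,
$$Z\le\eta^{-1}\binom yK\le\eta^{-1}\,2^{m+1}.\tag{3}$$
The numbers $\binom yj$ are nonincreasing for $m/2<j\le K$. In that range, (3) gives $f_j\le Z\le\eta^{-1}\binom yj$. Consequently,
$$R\le\max\Big\{\eta^{-1},\ \max_{1\le j\le m/2}f_j\Big/\binom mj\Big\}.\tag{4}$$
We may therefore assume that $m\ge2$.

### 5.1 Pairwise Families

For $t\ge1$, put $L=L(t)=\log_2(1+t)$. With $\ln^+=\max\{\ln,0\}$, define
$$g(t)=\int_0^1\ln^+\frac{t(1-s)}{L-s}\,ds,\qquad\gamma=\sup_{t\ge1}\frac{g(t)}t .$$
Appendix C proves that $\gamma\le0.0497<\ln1.051$.

**Theorem 5.1.** *Every pairwise family on $[n]$ satisfies $R\le\operatorname{poly}(n)\,e^{\gamma n}$.*

The proof compares $\mathcal F$ with the independent sets of $n/t$ disjoint cliques of size $t$. The real parameter $t$ is chosen so that the comparison family would have $2^m$ members.

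*Proof.* By continuity, there is a $t\ge1$ with $L(t)/t=m/n$. Since $L(t)\le2\sqrt t$ and $m\ge2$, we have $t\le n^2$. Put $M=n/t$, so that $m=ML$ and $(1+t)^M=2^m$. Define
$$b_i=t^i\binom Mi=\frac1{i!}\prod_{l=0}^{i-1}(n-tl)\qquad(0\le i\le\lfloor M\rfloor),$$
and let $k$ maximize $b_k$ in this range. The $b_i$ sum to at least $(1+t)^{\lfloor M\rfloor}\ge2^m/(1+t)$. By (3),
$$Z\le Cb_k,\qquad\text{where }C=2(n+1)(1+t)/\eta\le\operatorname{poly}(n).\tag{5}$$

We claim that $f_j\le Cb_j$ for all $j\le k$. Suppose that $f_j>b_j$, as otherwise there is nothing to prove. We have $j!f_j=e_0e_1\cdots e_{j-1}$ and $e_0\le n$. Hence some $i$ with $1\le i<j$ satisfies $e_i>n-ti$. Repeated use of Theorem 2.3 gives
$$e_l>n-tl>0\qquad(i\le l<k).$$
At each step, the positivity of $e_l$ supplies the hypothesis $f_{l+1}>0$. Multiplying over $j\le l<k$ gives $f_k/f_j\ge b_k/b_j$. Since $f_k\le Z\le Cb_k$, the claim follows.

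For $k<j\le m/2$, we instead use $f_j\le Cb_k$ and $\binom mj\ge\binom mk$. In both cases, for $j\le m/2$,
$$\frac{f_j}{\binom mj}\le C\max_{i\le\lfloor M\rfloor}\frac{b_i}{\binom mi}
=C\max_{i\le\lfloor M\rfloor}\ \prod_{l=0}^{i-1}\frac{t(1-l/M)}{L-l/M}.$$
Because $L\ge1$, the function $s\mapsto t(1-s)/(L-s)$ is nonincreasing on $[0,1)$ and is at most $t$. Comparing a sum with an integral bounds the logarithm of each product by
$$\ln t+Mg(t)\le\ln t+\gamma n .$$
The theorem now follows from (4). $\square$

Combining Theorem 3.2, Lemma 4.4 and Theorem 5.1 gives the main result.

**Theorem 5.2.** *For every pairwise binary model on $n$ variables with $\{0,1\}$-valued potentials, a randomized algorithm computes an $\varepsilon$-approximation of the partition function in time*
$$O\big(1.051^n\,\varepsilon^{-2}\log(2/\varepsilon)\big)$$
*and polynomial space. In particular, this holds for #2-SAT on $n$ variables and for counting the independent sets of any $n$-vertex graph.*

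The polynomial cost of a membership test is absorbed because $e^\gamma<1.051$.

### 5.2 General Hereditary Families

For arbitrary hereditary families the algorithm has the best possible base. Define
$$\alpha=\sup_{0<\sigma\le1/2}h(\sigma)\left(1-h\Big(\frac{\sigma}{h(\sigma)}\Big)\right).$$
Numerically, the supremum is attained near $\sigma=0.126$, with $\alpha\approx0.1207$ and $2^\alpha\approx1.087$.

**Theorem 5.3.** *Let a hereditary family $\mathcal F\subseteq2^{[n]}$ be given by a membership oracle.*

1. *For every constant $b>2^\alpha$, an $\varepsilon$-approximation of $|\mathcal F|$ can be computed in time $O(b^n\varepsilon^{-2}\log(2/\varepsilon))$ and polynomial space.*
2. *Any randomized algorithm that estimates $|\mathcal F|$ within a factor of $2$ with probability at least $3/4$, for every such $\mathcal F$, makes at least $2^{\alpha n-o(n)}$ queries in the worst case.*

*Proof.* For part 1, fix $1\le j\le m/2$. Put $\sigma=j/n$ and $z_*=nh(\sigma)$. Then $z_*\ge2j$, because $h(\sigma)\ge2\sigma$. Let $\varphi(z)=zh(j/z)$. The standard entropy bounds on binomial coefficients, together with (3), give
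$$f_j\le2\eta^{-1}\,2^{\min\{z_*,m\}},\qquad\binom mj\ge\frac{2^{\varphi(m)}}{n+1}.$$
For $z\ge2j$ we have $\varphi'(z)=-\log_2(1-j/z)\in[0,1]$. Thus both $\varphi(z)$ and $z-\varphi(z)$ are nondecreasing there, and
$$\min\{z_*,m\}-\varphi(m)\le z_*-\varphi(z_*)\le\alpha n .$$
By (4), $R\le\operatorname{poly}(n)\,2^{\alpha n}$, and Lemma 4.4 applies.

For part 2 we use the usual device of hiding a random set. Fix $\sigma\in(0,1/2)$, and let
$$j=\lceil\sigma n\rceil,\qquad\mathcal F_0=\{S:|S|<j\},\qquad d=\lceil\log_2|\mathcal F_0|\rceil+3 .$$
Then $d=nh(\sigma)+O(\log n)$, so $j\le d\le n$ for large $n$. For a uniformly random $d$-set $A$, the family $\mathcal F_A=\mathcal F_0\cup2^A$ is hereditary and has at least $8|\mathcal F_0|$ members. No output is a factor-2 estimate for both families.

Fix the random bits of an algorithm that makes at most $q$ queries, and run it on $\mathcal F_0$. Its run on $\mathcal F_A$ is identical unless one of these queries is a subset of $A$ with at least $j$ elements. For each query, this has probability at most $\binom dj/\binom nj$ over the choice of $A$. The two runs must differ with probability at least $1/2$, so
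$$q\ge\frac12\binom nj\Big/\binom dj=2^{\,nh(\sigma)\left(1-h(\sigma/h(\sigma))\right)-o(n)} .$$
Taking the supremum over $\sigma$ completes the proof. $\square$

Part 1 applies, for example, to independent sets in hypergraphs and to vertex sets that induce forests. After taking complements, it also applies to dominating sets and to satisfying assignments of monotone circuits. In each case the running time is multiplied by the cost of one membership test.

### 5.3 Soft Potentials

**Corollary 5.4.** *Let $w:2^{[n]}\to[0,1]$ be nonincreasing under inclusion, with $w(\varnothing)=1$, and suppose that an oracle compares $w(S)$ with any rational number. For every constant $b>2^\alpha$, an $\varepsilon$-approximation of $\sum_Sw(S)$ can be computed in time $b^n\operatorname{poly}(1/\varepsilon)$.*

This covers the repulsive pairwise models
$$w(S)=\prod_{i\in S}\lambda_i\prod_{\{i,j\}\subseteq S}\kappa_{ij},\qquad\lambda_i,\kappa_{ij}\in[0,1],$$
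on arbitrary graphs.

*Proof.* Let $W=\sum_Sw(S)\ge1$, $\delta=\varepsilon/4$ and $\tau_l=(1+\delta)^{-l}$. Let $p$ be the least index with $\tau_p\le\delta2^{-n}$. Each family $\mathcal F_l=\{S:w(S)\ge\tau_l\}$ is hereditary. In the sum
$$\sum_{l=0}^p(\tau_l-\tau_{l+1})\,|\mathcal F_l|,$$
a set $S$ contributes between $w(S)/(1+\delta)-\delta2^{-n}$ and $w(S)$. The sum therefore lies in $[(1-2\delta)W,\,W]$. Estimate each of its $\operatorname{poly}(n,1/\varepsilon)$ terms to relative error $\delta$, using Theorem 5.3 with a base slightly below $b$. Taking medians makes all the estimates accurate simultaneously with probability at least $3/4$. $\square$

## References

[1] N. Ruozzi and T. Jebara. Making pairwise binary graphical models attractive. In *NIPS*, 2014.

[2] J. Liu and Y. Yin. Approximating #BIS in $\exp(\widetilde O(n^{1/3}))$ time. arXiv:2611.06657, 2026.

[3] M. Wahlström. A tighter bound for counting max-weight solutions to 2SAT instances. In *IWPEC*, 2008.

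[4] S. Gaspers and E. J. Lee. Faster graph coloring in polynomial space. In *COCOON*, 2017.

[5] L. A. Goldberg, J. Lapinskas, and D. Richerby. Faster exponential-time algorithms for approximately counting independent sets. *Theoretical Computer Science*, 2021. arXiv:2005.05070.

[6] K. Clinch, S. Gaspers, S. Mackenzie, and Q. Wang. Faster exponential-time approximate counting via bounded self-reductions. arXiv:2607.06393, 2026.

[7] M. Thurley. An approximation algorithm for #k-SAT. In *STACS*, 2012.

[8] D. E. Knuth. Estimating the efficiency of backtrack programs. *Mathematics of Computation*, 1975.

[9] D. Aldous and U. Vazirani. "Go with the winners" algorithms. In *FOCS*, 1994.

[10] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 2018.

[11] T.-W. Chao and H.-H. H. Yu. Kruskal–Katona-type problems via the entropy method. *Journal of Combinatorial Theory, Series B*, 2024.

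[12] J. W. Moon and L. Moser. On a problem of Turán. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, 1962.

[13] J.-P. Barthélemy and J. Constantin. Median graphs, parallelism and posets. *Discrete Mathematics*, 1993.

[14] H.-J. Bandelt, V. Chepoi, A. Dress, and J. Koolen. Combinatorics of lopsided sets. *European Journal of Combinatorics*, 2006.

[15] B. Aspvall, M. F. Plass, and R. E. Tarjan. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. *Information Processing Letters*, 1979.

[16] M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 1986.

[17] R. Ahlswede, P. Gács, and J. Körner. Bounds on conditional probabilities with applications in multi-user communication. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 1976.

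# Supplemental Appendix

## A Proofs of Theorems 2.2 and 2.3

These arguments are known and are included for completeness.

*Proof of Theorem 2.2.* Let $s_i=\exp H(X_i\mid X_{<i})$. Fix $i<k$. Using an independent coin, let $U=X_i$ with probability $\theta=1/(1+s_{i+1})$, and let $U=X_{i+1}$ otherwise. By exchangeability, $(X_{<i},U)$ has the same law as $(X_{<i},X_i)$. Since $X_{i+1}\ne X_i$, the pair $(X_i,U)$ determines the coin. Hence
$$\ln s_i=H(U\mid X_{<i})\ge H(U\mid X_{\le i})=h(\theta)\ln2+(1-\theta)\ln s_{i+1}=\ln(1+s_{i+1}).$$
The sequence $s_i+i-1$ is therefore nonincreasing.

If $s_j+j-1\ge y$, then $s_i\ge y-i+1$ for all $i\le j$, so $H(X_{\le j})\ge\ln(y)_j$. Otherwise $s_i<y-i+1$ for all $i>j$, and
$$H(X_{\le j})\ge H(X_{\le k})-\sum_{i=j+1}^k\ln(y-i+1)\ge\ln(y)_j-D.\qquad\square$$

*Proof of Theorem 2.3.* For $S\in\mathcal F$, let $e(S)$ count the elements $u\notin S$ with $S\cup\{u\}\in\mathcal F$. Fix a member $T$ of size $i+1$. An element that extends $T$ extends all $i+1$ sets $T\setminus\{v\}$. Any other element extends at most one of them, because it lies in $T$, is forbidden by itself, or forms a forbidden pair with an element of $T$. Thus
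$$\sum_{v\in T}e(T\setminus\{v\})\le n+i\,e(T).$$
Sum over $T$. Each member $S$ of size $i$ appears $e(S)$ times on the left, so Cauchy–Schwarz gives
$$f_ie_i^2\le\sum_{S\in\mathcal F,\ |S|=i}e(S)^2\le f_{i+1}(n+ie_{i+1}).$$
Substituting $f_ie_i=(i+1)f_{i+1}$ finishes the proof. $\square$

## B Proof of Lemma 4.2

Theorem 2.2 controls an entropy, whereas the lemma concerns almost all words. We pass between the two by a blowing-up argument in the style of [17].

*Proof.* Whether a word is heavy depends only on its underlying set. Let $\mathcal H$ be the family of $j$-sets whose orderings are heavy, and assume that it is nonempty. Every word of length $k$ has exactly one prefix of length $j$, so
$$j!\,|\mathcal H|<(y)_j/\Lambda.\tag{6}$$

Let $\mathcal B$ consist of the members $T\in\mathcal F$ of size $k$ for which at least an $\eta$ fraction of the $j$-subsets of $T$ lie in $\mathcal H$. The fraction of words to be bounded is at most $|\mathcal B|/f_k+\eta$. It suffices to show that $|\mathcal B|<\eta f_k$.

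Suppose otherwise. Choose $T$ uniformly from $\mathcal B$, order it uniformly as $(X_1,\dots,X_k)$, and put $S=\{X_1,\dots,X_j\}$. By (1),
$$H(X_1,\dots,X_k)=\ln(k!\,|\mathcal B|)\ge\ln(y)_k-\ln(1/\eta).$$
Given $S$, its ordering is uniform. Theorem 2.2 therefore yields
$$H(S)+\ln j!\ge\ln(y)_j-\ln(1/\eta).\tag{7}$$

We next bound $H(S)$ from above. Let $\Delta=\min_{A\in\mathcal H}|S\setminus A|$. Replacing one element of $S$ changes $\Delta$ by at most one.

Condition on $T$, and reveal $X_1,\dots,X_j$ in turn. The completions of two possible values of $X_i$ can be coupled by transposing those values. The resulting sets $S$ differ by at most one replacement, so the Doob martingale of $\Delta$ has increments bounded by one. Azuma's inequality gives
$$\eta\le\Pr(\Delta=0\mid T)\le\exp\Big(-\frac{\mathbb E[\Delta\mid T]^2}{2j}\Big).$$
This holds for every $T\in\mathcal B$, and hence $\mathbb E\Delta\le r$.

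The set $S$ is specified by the value of $\Delta$, a nearest member of $\mathcal H$, and lists of $\Delta$ elements to remove and $\Delta$ elements to insert. Therefore
$$H(S)\le\ln(n+1)+\ln|\mathcal H|+2r\ln n=\ln|\mathcal H|+\ln(\eta\Lambda).$$
Combining this with (7) gives $j!\,|\mathcal H|\ge(y)_j/\Lambda$, which contradicts (6). $\square$

## C The Constant $\gamma$

We verify that $g(t)\le0.0497\,t$ for all $t\ge1$.

We have $g(1)=0$. For $t>1$, the integrand defining $g$ is positive exactly when $s<(t-L)/(t-1)$. Integration gives
$$g(t)=L\ln\frac tL-(L-1)\ln\frac{t-1}{L-1}.\tag{8}$$

To control $g$ between finitely many points, recall that $t(1-s)/(L-s)$ is nonincreasing in $s$. Hence
$$g(t)-\ln t=\max_{0\le z\le1}\Big[(z-1)\ln t+\int_0^z\ln(1-s)\,ds-\int_0^z\ln\big(L(t)-s\big)\,ds\Big].$$
Since $L(t)$ is concave and increasing, each expression in brackets is convex and nonincreasing in $t$. The same is then true of $g(t)-\ln t$.

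Let $t=(1-\theta)u+\theta v$, where $1\le u<v$ and $0\le\theta\le1$. Hoeffding's lemma, applied to a random variable with values $\ln u$ and $\ln v$, gives
$$\ln t-(1-\theta)\ln u-\theta\ln v\le\tfrac18\ln^2(v/u).$$
Write $\rho(t)=0.0497\,t-g(t)$. By convexity of $g(t)-\ln t$,
$$\rho(t)\ge\min\{\rho(u),\rho(v)\}-\tfrac18\ln^2(v/u)\qquad(u\le t\le v).\tag{9}$$

The following bounds are obtained by evaluating (8).

| $[u,v]$ | $\min\{\rho(u),\rho(v)\}$ is at least | $\frac18\ln^2(v/u)$ is at most |
|---|---|---|
| $[1,1.5]$ | 0.049 | 0.021 |
| $[1.5,2]$ | 0.044 | 0.011 |
| $[2,3]$ | 0.031 | 0.021 |
| $[3,4]$ | 0.019 | 0.011 |
| $[4,5]$ | 0.010 | 0.007 |
| $[5,6]$ | 0.0050 | 0.0042 |
| $[6,7]$ | 0.0032 | 0.0030 |
| $[7,8]$ | 0.0032 | 0.0023 |
| $[8,9]$ | 0.0045 | 0.002 |
| $[9,11]$ | 0.008 | 0.006 |
| $[11,15]$ | 0.024 | 0.013 |
| $[15,31]$ | 0.079 | 0.066 |

By (9), $\rho>0$ on $[1,31]$. For $t\ge31$, monotonicity of $g(t)-\ln t$ gives
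$$g(t)\le g(31)+\ln(t/31)\le g(31)+\frac{t-31}{31}\le0.0497\,t .$$
Thus $\gamma\le0.0497<\ln1.051=0.04974\ldots$, as required. In the other direction, $t=7$ gives $e^\gamma\ge(343/243)^{1/7}>1.0504$. $\square$
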